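# A Short Convergence Proof for the Primal Affine-Scaling Algorithm on Non-degenerate Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga and Carlos proved that the affine-scaling algorithm with exact line search has only optimal accumulation points when it minimizes a continuously differentiable convex function under linear constraints, provided that the initial level set is bounded and primal non-degenerate. We give a short, self-contained proof under the same hypotheses and with the same freedom in the steps. It rests on one observation: each multiplier estimate is asymptotically complementary to the next iterate as well as to the current one. An induction then shows that the estimates converge, and optimality follows.

Keywords: Affine scaling, convex programming, multiplier estimates, global convergence.

## 1 Introduction

This paper concerns the first-order affine-scaling method for convex minimization under linear constraints. Its purpose is to simplify the proof of a known convergence theorem.

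The method goes back to Dikin [3], whose analysis of primal non-degenerate linear programs [4] is presented by Vanderbei and Lagarias [10]. On degenerate linear programs, long steps can lead to a non-optimal limit (Mascarenhas [7]). Gonzaga and Carlos [5] treated convex objectives, for which the iterates need not converge. Assuming a bounded, primal non-degenerate level set, they showed that every accumulation point is optimal. Related results were obtained by Monteiro and Wang [8] for a trust region version. Other scalings were studied by Cunha, Pinto, Oliveira and da Cruz Neto [2], by Tseng, Bomze and Schachinger [9], and by Bomze, Mertikopoulos, Schachinger and Staudigl [1].

The proof in [5] attaches a *terminal set* to an accumulation point. It shows that this set is convex, that the gradient and the multiplier estimate are constant on it, and that a neighborhood of it contains no further accumulation points. A negative multiplier would force the iterates to jump out of this neighborhood infinitely often, and a sign analysis of the limiting jump gives a contradiction. The more recent proof of [1, Theorem 4.1(c1)] also works by localizing the accumulation points in such a set.

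The proof below needs no terminal set, neighborhood or analysis of jumps. With $D_k$ the scaling matrix and $z^k$ the multiplier estimate, a single limit argument gives both the familiar relation $D_kz^k\to0$ and the shifted relation
$$D_{k+1}z^k\to0 .$$
The shifted relation carries information from each iteration to the next, so that convergence of $(z^k)$ follows by induction. To our knowledge, this way of proving the theorem is new.

The other ingredients have precedents. The order of the argument (complementarity, convergence of the multipliers, then their sign) is the classical one for linear programming [4, 10]. Our Lemma 2.2 merges and recasts Lemmas 2.6 and 2.7 of [5]. Our Lemma 3.1 is Lemma 3.3 of [5], proved directly and without the two convexity lemmas that precede it there. It is a relative of Mangasarian's result that the gradient is constant on the solution set of a convex program [6]. None of these results is assumed here.

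Section 2 states the algorithm and establishes the two complementarity relations. Section 3 deduces the theorem.

**Remark on notation:** Superscripts number vectors, and subscripts on vectors select components. The norm is Euclidean, and $\mathcal R(A^T)$ is the range of $A^T$.

## 2 The algorithm

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x_Q\ge0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $A\in\mathbb R^{m\times n}$ has rank $m$, and $Q\subset\{1,\dots,n\}$.

**Hypotheses.** These are the assumptions of [5].

(i) We are given a feasible point $x^0$ with $x^0_Q>0$.

(ii) The level set $S=\{x \mid Ax=b,\ x_Q\ge0,\ f(x)\le f(x^0)\}$ is bounded, and hence compact.

(iii) (Primal non-degeneracy.) For each $x\in S$, the columns $A_i$ with $i\notin Q$ or $x_i>0$ span $\mathbb R^m$.

**The scaling matrix.** For $x\in S$, let $D_x$ be the diagonal matrix whose $i$-th diagonal entry is $x_i$ if $i\in Q$ and $1$ otherwise. The equation $D_xv=0$ expresses complementarity: $x_iv_i=0$ for $i\in Q$ and $v_i=0$ for $i\notin Q$. In particular, it implies $v^Tx=0$.

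**Multiplier estimates.** By (iii), $AD_x$ has rank $m$, so $AD_x^2A^T$ is invertible. Therefore
$$z(x)=\nabla f(x)-A^T(AD_x^2A^T)^{-1}AD_x^2\nabla f(x)$$
is defined and continuous on $S$. It is the unique solution $z$ of
$$\nabla f(x)-z\in\mathcal R(A^T),\qquad AD_x^2z=0, \tag{2}$$
as one sees by substituting $z=\nabla f(x)-A^Tw$ into the second condition. The first condition gives
$$\nabla f(x)^Th=z(x)^Th\quad\text{whenever } Ah=0. \tag{3}$$

**The affine-scaling algorithm.** By (2), $D_xz(x)$ is the projection of $D_x\nabla f(x)$ onto the null space of $AD_x$. Writing $D_k=D_{x^k}$ and $z^k=z(x^k)$, we can therefore state Algorithm 2.3 of [5] as follows.

**Algorithm 2.1** *Fix $\theta\in(0,1)$ and start from $x^0$. For $k=0,1,\dots$:*

- Test: stop if $z^k=0$.
- Direction: set $d^k=-D_k^2z^k/\|D_kz^k\|$.
- Search interval: choose any $\bar\lambda_k\ge\theta$ with $x^k_Q+\bar\lambda_kd^k_Q>0$.
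- Step: let $\lambda_k$ be any minimizer of $f(x^k+\lambda d^k)$ over $\lambda\in[0,\bar\lambda_k]$, and set $x^{k+1}=x^k+\lambda_kd^k$.

By (2) and (3),
$$Ad^k=0,\qquad \nabla f(x^k)^Td^k=-\|D_kz^k\|. \tag{4}$$
Since $d^k$ is $D_k$ times a unit vector, $|d^k_i|\le x^k_i$ for $i\in Q$. Thus $\bar\lambda_k=\theta$ is always admissible, the iterates stay in $S$ with $x^k_Q>0$, and $(d^k)$ is bounded. The same inequality gives $0<x_i^{k+1}\le(1+\lambda_k)x_i^k$ for $i\in Q$, and hence
$$\|D_{k+1}z^k\|\le(1+\lambda_k)\|D_kz^k\|. \tag{5}$$

If the algorithm stops, then $x^k$ is optimal by (3) and convexity. We assume from now on that it does not stop. The values $f(x^k)$ then decrease to a limit $f_\infty$, which is the value of $f$ at every accumulation point of $(x^k)$.

**Lemma 2.2** *Under (i)–(iii), $D_kz^k\to0$ and $D_{k+1}z^k\to0$.*

**Proof:** The vectors $u^k=(1+\lambda_k)d^k=d^k+x^{k+1}-x^k$ are bounded, and by (4),
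$$(1+\lambda_k)\|D_kz^k\|=-\nabla f(x^k)^Tu^k .$$
By (5), it suffices to show that this quantity tends to zero. If it does not, then $(x^k,u^k)$ has an accumulation point $(x,u)$ with $\nabla f(x)^Tu<0$.

For $t\in[0,\theta/2]$ we have $t(1+\lambda_k)\le(\theta+\lambda_k)/2\le\bar\lambda_k$, so the line search ensures
$$f(x^k+tu^k)\ge f(x^{k+1})\ge f_\infty .$$
In the limit, $f(x+tu)\ge f_\infty=f(x)$ for all these $t$. This contradicts $\nabla f(x)^Tu<0$. ∎

## 3 Convergence of the algorithm

Assume (i)–(iii). Fix any accumulation point $\tilde x$ of $(x^k)$, and put $\tilde z=z(\tilde x)$. By Lemma 2.2 and continuity,
$$D_{\tilde x}\tilde z=0. \tag{6}$$
Convexity enters through the fact that
$$g(x)=f(x)-f(\tilde x)-\nabla f(\tilde x)^T(x-\tilde x)$$
is nonnegative on $\mathbb R^n$. By (3) and (6),
$$g(x)=f(x)-f(\tilde x)-\tilde z^Tx\quad\text{whenever } Ax=b. \tag{7}$$

**Lemma 3.1** *If $y$ is an accumulation point of $(x^k)$ and $D_y\tilde z=0$, then $z(y)=\tilde z$.*

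**Proof:** We have $f(y)=f(\tilde x)$ and $\tilde z^Ty=0$, so $g(y)=0$ by (7). Thus $y$ minimizes $g$ on $\mathbb R^n$, and so $\nabla f(y)=\nabla f(\tilde x)$. Hence $\tilde z$ satisfies both conditions (2) at $y$, and uniqueness gives $z(y)=\tilde z$. ∎

We can now prove the theorem of Gonzaga and Carlos.

**Theorem 3.2** *Let $f$ be convex and continuously differentiable, and assume (i)–(iii). Then every accumulation point $\tilde x$ of an infinite sequence generated by Algorithm 2.1 solves (1), and $z^k\to z(\tilde x)$.*

**Proof:** *The estimates converge.* Let
$$\mathcal K=\{k \;:\; |\tilde z_i|\le2|z_i^k|\ \text{ for } i=1,\dots,n\}.$$
Any subsequence of $(z^k)$ that tends to $\tilde z$ has all but finitely many of its indices in $\mathcal K$. In particular, $\mathcal K$ is infinite. Along $\mathcal K$, Lemma 2.2 gives
$$\|D_{k+1}\tilde z\|\le2\|D_{k+1}z^k\|\to0 .$$
So every accumulation point $y$ of $(x^{k+1})_{k\in\mathcal K}$ satisfies $D_y\tilde z=0$, and then $z(y)=\tilde z$ by Lemma 3.1. Since $z(\cdot)$ is continuous and $S$ is compact,
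$$z^{k+1}\to\tilde z\quad\text{as } k\to\infty,\ k\in\mathcal K. \tag{8}$$
Consequently $k+1\in\mathcal K$ for every sufficiently large $k\in\mathcal K$. By induction, $\mathcal K$ contains all large integers, and (8) says that $z^k\to\tilde z$.

*The point $\tilde x$ is optimal.* Suppose that $\tilde z_i<0$ for some $i\in Q$. Then $z_i^k<0$, and so $d_i^k>0$, for all $k$ from some $k_0$ on. This gives $\tilde x_i\ge x_i^{k_0}>0$, contrary to (6). Hence $\tilde z_Q\ge0$, and the other components of $\tilde z$ vanish by (6). For every feasible $x$, (7) now yields
$$f(x)-f(\tilde x)=g(x)+\tilde z_Q^Tx_Q\ge0 .\qquad ∎$$
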